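# GMM and the Best Group Rank Statistic: A Proof by Counting

Claude

*Autonomous unpublished manuscript*

*Abstract.* How much theory is needed to show that the generalized method of moments (GMM), applied to a table of pooled quartile counts, behaves in large samples like the best group rank test? Small, Gastwirth, Krieger and Rosenbaum deduced this from Jurečková's asymptotic linearity theorem. This note gives a short, self-contained proof. If the cut between two rows of the table is moved at the right speed as the shift changes, the entries and exits at the cut nearly cancel, and the change in the table is read from two binomial counts. The only probabilistic tools are Chebyshev's inequality and the weak law of large numbers. The proof includes the $\sqrt N$-consistency of the GMM estimate, covers local alternatives, and replaces finite Fisher information by continuity of the density near the quartiles.

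## 1. INTRODUCTION: A QUESTION AND A SMALL CALCULATION

### 1.1 How Much Theory Is Needed?

Small, Gastwirth, Krieger and Rosenbaum (2006), henceforth SGKR, estimate a two-sample shift by applying Hansen's (1982) GMM to a table of pooled quartile counts, a table of the kind considered by Massey (1951). Their main theorem, Theorem A.2, says that the GMM test statistic for the shift differs by $o_P(1)$ from the squared deviate of the best group rank statistic. Their proof has three parts. The table is shown to be locally linear in the shift by citing Jurečková (1969), whose general theorem rests on the contiguity theory of rank tests. The GMM estimate is asserted, without proof, to be $\sqrt N$-consistent. A quadratic approximation is then minimized.

I know of no later proof of this theorem, but others can be assembled from standard results. Linearity can be obtained from the identity of Pyke and Shorack (1968) and weak convergence of empirical processes. It can also be obtained from the representation of sample quantiles of Bahadur (1966) and Ghosh (1971), provided the density is positive at every quartile, which finite Fisher information does not ensure. The minimization can be handled by the theory of nonsmooth GMM (Pakes and Pollard, 1989; Newey and McFadden, 1994, Section 7), once its consistency and equicontinuity conditions have been checked.

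The proof below uses none of these results. The simplification lies in the counting inequality (4), which reduces linearity to the mean and variance of a binomial. That inequality is a finite sample relative of the Pyke–Shorack identity, and the reliance on second moments and monotonicity is in the spirit of Ghosh (1971). The remaining two steps are familiar, and are proved here in full. Lemma 2 is Pólya's argument for monotone functions, long used in the theory of R-estimates (Jurečková, 1969; Hettmansperger and McKean, 2011, Chapter 1). The closing projection is the usual one for minimum distance estimates, as in SGKR and in Pakes and Pollard (1989).

Section 1.2 shows the idea in an example. Section 2 gives the notation and assumptions, and Section 3 the proof. The Appendix checks that the assumptions of SGKR imply those used here.

### 1.2 A Motivating Example: Moving the Cut

The radiation data in Section 1.2 of SGKR have 16 treated subjects and 7 controls. The 12 lowest responses end at 11.9 and include 6 controls. How many controls are among the 12 lowest after 2.5 is subtracted from every treated response?

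Instead of sorting again, lower the cut from 11.9 by $2.5\times16/23\approx1.74$. The cut moves down by 1.74 relative to the controls and up by 0.76 relative to the treated subjects. These distances are inversely proportional to the sample sizes, so if the groups had a common density near the cut, exits and entries would roughly balance. Here one control leaves and two treated subjects enter. There are now 13 responses below the cut, 5 of them controls, so the answer is within $13-12=1$ of 5. In large samples, the exits and entries are of order $\sqrt N$, and the imbalance between them is of smaller order.

## 2. THE TABLE AND THE ASSUMPTIONS

### 2.1 Quartile Counts and GMM

Let $X_1,\dots,X_m$ be control responses and $Y_1,\dots,Y_n$ treated responses, where the $N=m+n$ variables $X_i$ and $Y_l-\Delta$ are independent with a common continuous distribution $F$. Limits are taken as $N\to\infty$ with $n/N\to\lambda\in(0,1)$, and the subscript $N$ is usually omitted.

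Put $q_j=\lceil jN/4\rceil$ for $j=0,\dots,4$, and $k_g=q_g-q_{g-1}$. For a trial shift $\Delta_0$, sort the $X_i$ together with the $Y_l-\Delta_0$, placing the treated subject first in a tie. Let $\mathbf A_{\Delta_0}$ be the vector whose $g$th coordinate, $g=1,\dots,4$, counts the treated subjects in positions $q_{g-1}+1,\dots,q_g$. These are the treated counts in Table 1 of SGKR. At the true shift, $\mathbf A_\Delta$ is multivariate hypergeometric, with mean $\mathbf E=(n/N)(k_1,\dots,k_4)^T$ and covariance matrix $\mathbf V$ given by

$$V_{gg}=\frac{nmk_g(N-k_g)}{N^2(N-1)},\qquad V_{gg'}=-\frac{nmk_gk_{g'}}{N^2(N-1)},\quad g\ne g'.$$

Let $\mathbf V^-$ be the inverse of the lower right $3\times3$ block of $\mathbf V$, bordered by a first row and column of zeros. The GMM estimate $\widehat\Delta$ is any minimizer over the real line of

$$G^2_{\Delta_0}=(\mathbf A_{\Delta_0}-\mathbf E)^T\mathbf V^-(\mathbf A_{\Delta_0}-\mathbf E).$$

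The minimum is attained because the table takes finitely many values.

The vectors used below lie in the space $H$ of vectors in $\mathbb R^4$ with coordinate sum zero, so they are determined by their last three coordinates. On $H$, write

$$\langle\mathbf a,\mathbf b\rangle=N\mathbf a^T\mathbf V^-\mathbf b,\qquad \|\mathbf a\|^2=\langle\mathbf a,\mathbf a\rangle .$$

The lower right block of $\mathbf V/N$ converges to the positive definite matrix $\lambda(1-\lambda)(4\mathbf I-\mathbf 1\mathbf 1^T)/16$. Hence these inner products converge to an inner product on $H$, and a random vector is $O_P(1)$ or $o_P(1)$ in the norm $\|\cdot\|$ exactly when its coordinates are. With

$$\mathbf S(\delta)=\frac{\mathbf A_{\Delta-\delta/\sqrt N}-\mathbf E}{\sqrt N},$$

we have $G^2_{\Delta-\delta/\sqrt N}=\|\mathbf S(\delta)\|^2$. Also $\mathbf S(0)=O_P(1)$, since it has mean zero and bounded covariance matrix.

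### 2.2 What Is Assumed?

**Condition C.** For $j=1,2,3$, the equation $F(\xi_j)=j/4$ has a unique solution, and $F$ has a continuous derivative $f$ in a neighborhood of $\xi_j$.

Put $f_j=f(\xi_j)$ for $j=1,2,3$ and $f_0=f_4=0$. Define $\eta\in H$ by

$$\eta_g=\lambda(1-\lambda)(f_{g-1}-f_g),\qquad g=1,\dots,4. \tag{1}$$

SGKR assume that $F$ is strictly increasing with finite Fisher information. This implies Condition C, and their $\eta$ equals (1); see the Appendix. Their theorem divides by $\eta^T\mathbf V^-\eta$, so it presupposes $\eta\ne0$, that is, $f_j>0$ for at least one $j$. The density may vanish at the other quartiles.

## 3. LARGE SAMPLE THEORY BY COUNTING

### 3.1 One Cut and One Shift

Let $U_j(\delta)$ be the number of controls in the first $q_j$ positions when $\Delta_0=\Delta-\delta/\sqrt N$, and put

$$R_j(\delta)=\frac{U_j(\delta)-U_j(0)}{\sqrt N}.$$

Raising the treated responses can only lower the position of a control, so $R_j$ is nondecreasing. Also $R_0=R_4=0$. The $g$th treated count is $k_g-U_g+U_{g-1}$, so the coordinates of $\mathbf S$ satisfy

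$$S_g(\delta)-S_g(0)=R_{g-1}(\delta)-R_g(\delta). \tag{2}$$

**Lemma 1.** *Under Condition C, for $j=1,2,3$ and each fixed real $\delta$,*

$$R_j(\delta)\xrightarrow{P}\lambda(1-\lambda)f_j\,\delta. \tag{3}$$

*Proof.* We may take $\Delta=0$ and $\delta\neq0$. Put $h=\delta/\sqrt N$. Let $z$ be the $q_j$th smallest of the $N$ unshifted observations, and let $M_X(x)$ and $M_Y(x)$ count the $X$'s and the $Y$'s that are at most $x$. Define

$$I=M_X(z+\lambda h)-M_X(z),\qquad J=M_Y(z)-M_Y\{z-(1-\lambda)h\}.$$

After $h$ is added to every $Y$, exactly $q_j+I-J$ values lie at or below the cut $z+\lambda h$, and $U_j(0)+I$ of them are controls. These values form an initial segment of the sorted list, which differs from the initial segment of length $q_j$ in $|I-J|$ entries. Therefore

$$|U_j(\delta)-U_j(0)-I|\le|I-J|. \tag{4}$$

So it suffices to show that $I/\sqrt N$ and $J/\sqrt N$ both have the limit in (3).

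The weak law of large numbers, applied to $M_X$ and $M_Y$ at $\xi_j\pm\varepsilon$, shows that $z\xrightarrow{P}\xi_j$ and that $M_X(z)/m$ and $M_Y(z)/n$ tend in probability to $j/4$. Condition on $z$ and on which observations lie below, at and above it. The observations other than $z$ are then independent, each drawn from $F$ restricted to its own side of $z$.

Suppose $\delta>0$. Conditionally, $I$ is binomial with $m-M_X(z)$ trials and success probability $\{F(z+\lambda h)-F(z)\}/\{1-F(z)\}$. By the mean value theorem and the continuity of $f$, the conditional mean of $I/\sqrt N$ is

$$\frac mN\cdot\frac{1-M_X(z)/m}{1-F(z)}\cdot\sqrt N\{F(z+\lambda h)-F(z)\}\ \xrightarrow{P}\ (1-\lambda)\cdot1\cdot\lambda\delta f_j .$$

The conditional variance of $I/\sqrt N$ is at most $N^{-1/2}$ times this mean, so Chebyshev's inequality gives the required limit.

Likewise, apart from a contribution of at most 1 from $z$ itself, $J$ is binomial with $M_Y(z)$ or $M_Y(z)-1$ trials and success probability $[F(z)-F\{z-(1-\lambda)h\}]/F(z)$. The same calculation gives $J/\sqrt N\xrightarrow{P}\lambda\cdot1\cdot(1-\lambda)\delta f_j$.

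If $\delta<0$, then $-I$ counts the controls in $(z-\lambda|h|,z]$ and $-J$ counts the treated subjects in $(z,z+(1-\lambda)|h|]$. The same calculations apply with the two sides of $z$ exchanged. $\square$

### 3.2 From Fixed Shifts to Random Shifts

**Lemma 2.** *Let $R=R_N$ be nondecreasing random functions with $R(\delta)\xrightarrow{P}c\delta$ for each real $\delta$, where $c\ge0$. Let $\delta_N$ be any random variables.*

(i) *If $\delta_N=O_P(1)$, then $R(\delta_N)=c\delta_N+o_P(1)$.*

(ii) *If $c>0$ and $R(\delta_N)=O_P(1)$, then $\delta_N=O_P(1)$.*

*Proof.* (i) Take a finite grid in $[-K,K]$ that contains the endpoints and has mesh at most $\varepsilon$. By monotonicity, the supremum of $|R(\delta)-c\delta|$ over $[-K,K]$ exceeds its maximum over the grid by at most $c\varepsilon$. That maximum is $o_P(1)$, and $\varepsilon$ and $K$ are arbitrary.

(ii) If $|\delta_N|>K$, then $|R(\delta_N)|\ge\min\{R(K),-R(-K)\}=cK+o_P(1)$. Hence

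$$\limsup_N\Pr(|\delta_N|>K)\le\limsup_N\Pr\{|R(\delta_N)|\ge cK/2\},$$

and the right side tends to 0 as $K\to\infty$. $\square$

### 3.3 GMM and the Best Group Rank Statistic

The case $\Delta_N=\Delta$ of the following result contains Theorem A.2 of SGKR.

**Theorem.** *Assume Condition C and $\eta\ne0$. Then $\sqrt N(\widehat\Delta-\Delta)=O_P(1)$, and for any $\Delta_N=\Delta+O_P(N^{-1/2})$,*

$$\frac{\{(\mathbf A_{\Delta_N}-\mathbf E)^T\mathbf V^-\eta\}^2}{\eta^T\mathbf V^-\eta}-\bigl(G^2_{\Delta_N}-G^2_{\widehat\Delta}\bigr)\xrightarrow{P}0. \tag{5}$$

*Proof.* Put $\widehat\delta=\sqrt N(\Delta-\widehat\Delta)$, which minimizes $\|\mathbf S(\delta)\|$. Since $\|\mathbf S(\widehat\delta)\|\le\|\mathbf S(0)\|=O_P(1)$, summing (2) over $g\le j$ shows that $R_j(\widehat\delta)=O_P(1)$ for each $j$. Choose $j$ with $f_j>0$. Lemmas 1 and 2(ii) then give $\widehat\delta=O_P(1)$.

By (1), (2) and Lemmas 1 and 2(i), every $\delta_N=O_P(1)$ satisfies

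$$\mathbf S(\delta_N)=\mathbf S(0)+\delta_N\eta+o_P(1). \tag{6}$$

Let $\rho$ be the distance from the origin to the line $\{\mathbf S(0)+\delta\eta:\delta\in\mathbb R\}$. By Pythagoras' theorem, each point $\mathbf a$ of this line has $\|\mathbf a\|^2=\rho^2+\langle\mathbf a,\eta\rangle^2/\|\eta\|^2$. Write $D^2(\delta)=\langle\mathbf S(\delta),\eta\rangle^2/\|\eta\|^2$. The vectors in (6) are $O_P(1)$ and $\|\eta\|$ has a positive limit, so every $\delta_N=O_P(1)$ satisfies

$$\|\mathbf S(\delta_N)\|^2=\rho^2+D^2(\delta_N)+o_P(1). \tag{7}$$

The point of the line nearest the origin has $\delta$ equal to $\widetilde\delta=-\langle\mathbf S(0),\eta\rangle/\|\eta\|^2=O_P(1)$. That point is orthogonal to $\eta$, so $D^2(\widetilde\delta)=o_P(1)$ by (6). Applying (7) at $\widehat\delta$ and at $\widetilde\delta$ gives

$$\rho^2+o_P(1)\le\|\mathbf S(\widehat\delta)\|^2\le\|\mathbf S(\widetilde\delta)\|^2=\rho^2+o_P(1).$$

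Thus $G^2_{\widehat\Delta}=\rho^2+o_P(1)$. Subtract this from (7) with $\delta_N=\sqrt N(\Delta-\Delta_N)$. The result is (5), because $D^2(\delta_N)$ is the ratio displayed there. $\square$

## 4. SUMMARY: HOW MUCH THEORY IS NEEDED?

One counting inequality and two binomial calculations show that the table moves along a line as the shift changes. Monotonicity extends this to random shifts and keeps the GMM estimate within $O_P(N^{-1/2})$ of the truth. The GMM criterion then splits into a part along the line, which is the squared deviate of the group rank statistic with scores $\mathbf V^-\eta$, and a part across the line, which is the goodness of fit statistic $G^2_{\widehat\Delta}$.

The linearity result that SGKR quote as their Theorem A.1 follows from (2), Lemma 1 and the proof of Lemma 2(i), for arbitrary scores. Apart from continuity, $F$ matters only near its three quartiles. In particular, the theorem holds for the uniform and exponential distributions, which do not have finite Fisher information for location.

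## APPENDIX: FINITE FISHER INFORMATION

Suppose, as SGKR do, that $F$ is strictly increasing and has finite Fisher information. The latter means that $F$ has an absolutely continuous density $f$ with $\int(f'/f)^2f<\infty$ (Hájek, Šidák and Sen, 1999). Condition C is then immediate.

Because $f\ge0$, the derivative $f'$ vanishes almost everywhere on $\{f=0\}$. The Cauchy–Schwarz inequality therefore gives $\int|f'|<\infty$. So $f$ has limits at $\pm\infty$, and they are zero because $f$ is integrable. With $\xi_0=-\infty$ and $\xi_4=\infty$, the substitution $u=F(x)$ gives

$$\int_{(g-1)/4}^{g/4}-\frac{f'\{F^{-1}(u)\}}{f\{F^{-1}(u)\}}\,du=-\int_{\xi_{g-1}}^{\xi_g}f'(x)\,dx=f_{g-1}-f_g .$$

SGKR define $\eta_g$ as $\lambda(1-\lambda)$ times the left side, so their definition agrees with (1).

The requirement $\eta\ne0$ is not automatic. The density $f(x)=2^{-\lfloor|x|\rfloor-1}\sin^2(\pi x)$ has Fisher information $4\pi^2$ and a strictly increasing distribution function, but it vanishes at its quartiles $-1$, $0$ and $1$. For this density the ratio in Theorem A.2 of SGKR is $0/0$. The theorem of Section 3.3 covers every case in which their statement is defined.
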